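# Solving Stochastic Büchi Games for Two Processes over Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two finite-state processes that cooperate through a pair of unbounded FIFO channels with probabilistic message losses. Each process sees only its own inputs and the messages it receives, while the inputs are chosen by an adversary who sees everything. Scheduling and timeouts are random, and at each of its steps a process sends one message, to which it may add an arbitrary header. We prove that it is decidable whether the processes can almost surely satisfy a generalized Büchi objective, together with a safety condition, on their pair of locations. When they can, a randomized protocol with finitely many states and finitely many headers can be computed. Without headers the problem is undecidable.

## 1 Introduction

A communication protocol has to make progress although its messages may be lost and its users may be hostile. Stochastic games on lossy channel systems model this situation. A controller plays against an adversary, messages disappear at random from unbounded FIFO channels, and the controller must meet a liveness objective with probability one. Bertrand and Schnoebelen [9] solved these games for generalized Büchi objectives. They used a finite attractor to characterize the winning set as a fixpoint, and a well-quasi-order (WQO) to compute it.

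The resulting strategies are not protocols. They are run by a single player who knows the state of every component and inspects the contents of the channels. A protocol runs at the two ends of a link, with finite memory, and neither end sees the other or what is in transit. Finding one is a problem of distributed synthesis, and such problems are often undecidable even without unbounded channels [20].

In this paper we solve the problem for two processes, assuming that the protocol may choose the headers of its messages, as the alternating bit protocol does [7].

**Our contributions.** Our first contribution is a fixpoint characterization of the systems that have an almost-surely winning protocol (Theorem 3.6). Objectives are generalized Büchi and safety conditions on pairs of locations. Inputs are adversarial, scheduling and timeouts are random, and every step sends a message. The proof shows that whatever can be achieved with unbounded memory and headers, for instance sequence numbers or complete histories, can be achieved by a finite randomized protocol.

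Our second contribution is that the fixpoint is computable, so that synthesis is decidable (Theorem 4.2). When inputs are random, this extends to all Muller objectives for finite protocols. If headers are forbidden, synthesis is undecidable.

The main obstacle is that liveness and safety are monotone in opposite directions. Every behaviour of one process that offers a chance of progress is also a behaviour against which the other, who cannot see it, must stay safe. We show that the danger posed by such behaviours falls into finitely many *types*. Progress then becomes a perfect-information game on two words of types, and this game is monotone for a refinement of the subword order.

**Related work.** Earlier algorithms for stochastic games on lossy channels assume that the players see the whole configuration [1, 3, 6, 9, 21]. Some of them allow tests and goals on channel contents, which we do not. Dimitrova and Finkbeiner [13] treat a single partially informed component, for safety and reachability and without probabilities. Alur and Tripakis [5] survey the completion of finite-state protocol sketches.

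Free headers amount to *causal memory* [14]. For finite-state processes with rendez-vous, synthesis with causal memory is decidable on trees [15, 19] and undecidable in general [16]. From [15, 19] we borrow the idea of letting one process plan the moves of its neighbour. For two processes in synchronous rounds, LTL synthesis over unreliable links is undecidable unless the losses are restricted [8, 10]. We know of no earlier decidability result for almost-sure liveness with two controllers separated by unbounded channels.

**Outline of the paper.** Section 2 defines the games. Section 3 states and proves the characterization. Section 4 makes it effective and discusses the role of headers.

## 2 Distributed games on lossy channels

There are two processes, $A$ and $B$, and one channel in each direction.

**Definition 2.1.** A *link system* consists of finite sets $Q_A,Q_B$ of locations, initial locations $s_{\rm in}\in Q_A$ and $q_{\rm in}\in Q_B$, a finite nonempty set $E$ of inputs, a family of nonempty *menus* whose union is $E$, and maps
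$$\Delta_A:Q_A\times(Q_B\cup\{\bot\})\times E\to 2^{Q_A}\setminus\{\emptyset\},\qquad \Delta_B:Q_B\times(Q_A\cup\{\bot\})\times E\to 2^{Q_B}\setminus\{\emptyset\}.$$

A process $p$ in location $q$ that receives $x$ and gets input $e$ must move to a location of $\Delta_p(q,x,e)$, and it sends this new location to its peer. Here $\bot$ means that nothing is received. Other message alphabets, including a blank message that the receiver ignores, are encoded by storing the outgoing message in the location.

**Protocols.** A *protocol* gives each process $p$ a countable set $M_p$ of memories, a map $\mathrm{loc}:M_p\to Q_p$, and an initial memory over the initial location. It also gives a distribution $\delta_p(m,x,e)$ on $M_p$ for each $m\in M_p$, each $e\in E$, and each $x$ that is $\bot$ or a memory of the peer. Every $m'$ in its support must satisfy $\mathrm{loc}(m')\in\Delta_p(\mathrm{loc}(m),\mathrm{loc}(x),e)$, where $\mathrm{loc}(\bot)=\bot$.

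A process sends its whole new memory, which serves as the header. The protocol is *finite* if $M_A$ and $M_B$ are finite.

**Probabilistic semantics.** Fix a loss rate $\lambda\in(0,1)$. A *configuration* $(a,m,w,w')$ lists the memories of $A$ and $B$, the word $w$ in transit to $B$, and the word $w'$ in transit to $A$. The channels start empty. A step has four phases.

1. The environment draws uniformly a process $p$, a menu, and one of *read* and *time out*. If it draws *read* and the channel into $p$ is nonempty, the first message $x$ is removed. Otherwise $x=\bot$.
2. The adversary, who sees the entire past, picks $e$ in the menu.
3. Process $p$ draws its new memory according to $\delta_p$ and sends it.
4. Each message in transit is lost independently with probability $\lambda$.

With the single menu $E$ the inputs are fully adversarial, and with singleton menus they are random. A configuration is *reachable* if it occurs with positive probability against some adversary. Reachable configurations are closed under message losses.

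Along a run we number the steps of each process, and hence its messages, from 1. We write $\alpha(t)$ for the number of the last message that $A$ has read in its first $t$ steps, and $\beta(j)$ for the number of the last message that $B$ has read in its first $j$ steps, with value 0 if there is none. Both functions are nondecreasing.

**Game objectives.** Given $\mathit{Bad},R_1,\dots,R_r\subseteq Q_A\times Q_B$ with $r\ge1$, a protocol is *winning* if, against every adversary, the sequence of pairs of locations almost surely satisfies
$$\Box\neg\mathit{Bad}\ \wedge\ \bigwedge_{i=1}^r\Box\Diamond R_i. \tag{1}$$
For example, starvation-free mutual exclusion has $\mathit{Bad}$ = "both processes are critical" and, for each $p$, the goal "$p$ is not waiting".

**Finite attractor.** Say that *chance forces* $R$ from a configuration if the random outcomes in phases 1, 3 and 4 can be selected online, within their supports, so that $R$ is reached whatever the adversary does. The adversary has finitely many choices, so by König's lemma such a strategy is a finite tree. The converse part of the next lemma is the finite-attractor argument of [9].

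**Lemma 2.2.** *Under a winning protocol, $\mathit{Bad}$ is unreachable and chance forces each $R_i$ from every reachable configuration. Conversely, a finite protocol is winning if $\mathit{Bad}$ is unreachable and chance forces each $R_i$ from every reachable configuration with empty channels.*

*Proof.* If chance does not force $R_i$ from a configuration, the adversary can avoid $R_i$ surely from there. This gives the first claim.

For the second, a step takes $N$ messages in transit to at most $(1-\lambda)(N+1)$ on average. Their expected number is therefore always at most $1/\lambda$. By Fatou's lemma, their number almost surely takes some value $N$ infinitely often. Each time, the next step empties the channels with probability at least $\lambda^{N+1}$. So the channels are almost surely empty infinitely often.

There are finitely many configurations with empty channels. Hence there are $d$ and $\varepsilon>0$ such that, from each reachable one and against every adversary, $R_i$ is visited within $d$ steps with probability at least $\varepsilon$. The conditional Borel–Cantelli lemma concludes. ∎

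## 3 Solving generalized Büchi games

We describe the game from the side of $A$. What $A$ knows about $B$ is a graph. Its root is the last state of $B$ that $A$ has heard of, and its other vertices are the states that $B$ can reach from there using the messages already sent.

We use two classical facts. Words over a finite alphabet are well-quasi-ordered by the subsequence relation (Higman [17]). Finite trees and terms over a finite set of labels are well-quasi-ordered by homeomorphic embedding (Kruskal [18]).

### 3.1 A calculus of knowledge graphs

A *graph* is a countable set of vertices with a labelling $\ell$ in $Q_B$, a **transitive** relation $\to$, and a root of which every other vertex is a successor. Loops are allowed. We write $\ell(G)$ for the label of the root, and $G/y$ for the graph formed by $y$ and its successors, rooted at $y$. We put $G/\bot=G$ and $\ell(\bot)=\bot$. Trees are viewed as graphs through their strict ancestor relation.

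A *simulation* is a relation $Z$ between equally labelled vertices such that $y\,Z\,z$ and $y\to y'$ imply $z\to z'$ for some $z'$ with $y'\,Z\,z'$. We write $G\sqsubseteq H$ if some simulation relates the roots. Two graphs are *equivalent* if this holds both ways. By transitivity of $\to$,
$$y\to z\text{ and }\ell(y)=\ell(z)\quad\text{imply}\quad G/z\sqsubseteq G/y. \tag{2}$$

A vertex $y$ *answers* $x\in Q_A\cup\{\bot\}$ if for every input $e$ it has a successor with label in $\Delta_B(\ell(y),x,e)$. A graph is *total* if all its vertices answer $\bot$. A *morphism* is a map that preserves labels, edges and the root. For $s\in Q_A$, it is an *$s$-morphism* if every vertex of its image answers $s$ in the target graph.

We add an empty graph $0$ below all others. The *total part* of a set of vertices is its largest subset within which every vertex answers $\bot$, and is $0$ if this subset misses the root. For finite total graphs $H,H'$ we define:

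- $\partial_sH$, the total part of the set of vertices that answer $s$ in $H$;
- $H\wedge H'$, the total part of the product graph. The product consists of the pair of roots and its successors, among pairs of equally labelled vertices with componentwise edges.

Both operations return $0$ on the argument $0$, and $H\wedge H'=0$ if $\ell(H)\neq\ell(H')$.

**Fact 3.1.** *Let $G$ be total.*

1. *$G\sqsubseteq H\wedge H'$ iff $G\sqsubseteq H$ and $G\sqsubseteq H'$.*
2. *$G\sqsubseteq\partial_sH$ iff some simulation witnessing $G\sqsubseteq H$ uses only vertices of $H$ that answer $s$.*
3. *$(\partial_sH)/y=\partial_s(H/y)$ and $(H\wedge H')/(y,y')=H/y\wedge H'/y'$, whenever the left sides are defined.*

Indeed, a vertex that simulates a vertex answering $x$ also answers $x$, and the range of a simulation of a total graph is total. Item 3 holds because answering depends only on a vertex and its successors. It follows that $\partial_s$ and $\wedge$ are monotone, and that their results lie below their arguments.

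A *position* is a pair $(s,G)$ with $s\in Q_A$ and $G\ne0$ total. A *region* is given by finitely many finite positions, its *generators*. It contains all positions $(s,G)$ such that $G\sqsubseteq H$ for some generator $(s,H)$. Let $\top_q$ be the graph on $Q_B$ with all edges and with root $q$. The pairs $(s,\top_q)$ generate the region of all positions.

**Lemma 3.2.** *There is no infinite strictly decreasing sequence of regions.*

*Proof.* Suppose $X_0\supsetneq X_1\supsetneq\cdots$, and pick a generator $(s_n,G_n)$ of $X_n$ outside $X_{n+1}$. A finite graph that simulates all finite-depth tree unfoldings of $G_n$ simulates $G_n$. So some such unfolding $P_n$ is below no generator of $X_{n+1}$ with location $s_n$.

Mark the root of $P_n$ with $s_n$. Kruskal's theorem gives $n<n'$ with $s_n=s_{n'}$ and $P_n\sqsubseteq P_{n'}\sqsubseteq G_{n'}$. This contradicts $(s_{n'},G_{n'})\in X_{n+1}$. ∎

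Fix a region $X$ with its generators. Its *types* are the nonzero graphs obtained by the operations $\partial_s$ and $\wedge$ from the graphs $\top_q$ and $H/y$, where $H$ occurs in a generator and $y$ is a vertex of $H$. By Fact 3.1(3), if $\tau$ is a type then so is each $\tau/y$.

**Lemma 3.3 (Finitely many types).** *Up to equivalence, the set $\mathcal T$ of types is finite and computable.*

*Proof.* Take infinitely many pairwise inequivalent types, each given by a term. By Kruskal's theorem there is an infinite subsequence in which each term embeds in the next. The operations are monotone and return results below their arguments, so the values of these terms decrease. They decrease strictly, which contradicts Lemma 3.2.

Since $\sqsubseteq$ is decidable on finite graphs, saturation computes $\mathcal T$. ∎

From now on we identify equivalent types. Every nonzero total graph $G$ has a least type $\mathrm{tp}(G)$ above it, namely the meet of all types above it. We have $(s,G)\in X$ iff $(s,\mathrm{tp}(G))\in X$. Define
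$$\tau\rhd\rho\iff\rho\sqsubseteq\tau/y\text{ for some successor $y$ of the root},\qquad \tau\leadsto_s\tau'\iff\tau\sqsubseteq\partial_s\tau'.$$
The relation $\rhd$ is transitive and stays true when its left side increases. The relation $\leadsto_s$ stays true when its left side decreases, and it implies $\sqsubseteq$.

**Lemma 3.4.** *Let $G,G'$ be total.*

1. *If $y\to z$ in $G$, then $\mathrm{tp}(G/y)\rhd\mathrm{tp}(G/z)$.*
2. *If there is an $s$-morphism $G\to G'$, then $\mathrm{tp}(G)\leadsto_s\mathrm{tp}(G')$.*
3. *If $\tau\leadsto_s\tau'$ and $\tau\rhd\rho$, then $\rho\leadsto_s\rho'$ and $\tau'\rhd\rho'$ for some type $\rho'$.*

*Proof.* (1) $G/z$ is below the type $\mathrm{tp}(G/y)/v$ for some successor $v$ of the root.

(2) $G$ is below the type $\partial_s\mathrm{tp}(G')$ by Fact 3.1(2).

(3) We have $\rho\sqsubseteq\tau/y\sqsubseteq(\partial_s\tau')/y'=\partial_s(\tau'/y')$ for some successors $y,y'$ of the roots. Take $\rho'=\tau'/y'$. ∎

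### 3.2 A characterization of winning systems

**The board game.** Given $X$, we define a perfect-information game between *Luck* and the adversary. A *board* is a pair of nonempty words
$$w=(s_0,\pi_0)\cdots(s_n,\pi_n)\in(Q_A\times\mathcal T)^+,\qquad z=\gamma_0\cdots\gamma_m\in\mathcal T^+,\qquad\text{with }\pi_n=\gamma_m.$$
Its *current locations* are $(s_n,\ell(\gamma_m))$.

The word $w$ stands for the messages of $A$, starting with the last one that $B$ has read. The word $z$ stands for the messages of $B$ in the same way. Informally, $\pi_k$ bounds what $B$ may still do without reading beyond the $k$-th letter of $w$, and $\gamma_j$ bounds the behaviours that branch off the actual run at the $j$-th letter of $z$.

A board is *valid* if:

- **(V1)** there are types $\tau_0\rhd\cdots\rhd\tau_m$ with $\gamma_j\sqsubseteq\tau_j$ for all $j$ and $(s_n,\tau_0)\in X$;
- **(V2)** there are types $\rho_0\leadsto_{s_1}\rho_1\leadsto_{s_2}\cdots\leadsto_{s_n}\rho_n$ with $\rho_k\sqsubseteq\pi_k$ for all $k$.

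Maps $f:\mathcal T\to\mathcal T$ act on the types of a word, letter by letter. At each turn Luck chooses a menu and one of two moves.

- **$A$-move.** Luck picks a nonempty suffix $z'$ of $z$. Let $x=\bot$ if $z'=z$, and otherwise let $x$ be the label of the first letter of $z'$. The adversary picks $e$ in the menu. Luck picks $s'\in\Delta_A(s_n,x,e)$ and a map $f$ with $\gamma\leadsto_{s'}f(\gamma)$ for every letter $\gamma$ of $z'$. The new board is $\bigl(w\,(s',f(\gamma_m)),\ f(z')\bigr)$.
- **$B$-move.** Luck picks a nonempty suffix $w'$ of $w$. Let $x=\bot$ if $w'=w$, and otherwise let $x$ be the location in the first letter of $w'$. The adversary picks $e$ in the menu. Luck picks a map $f$ with $\pi\rhd f(\pi)$ for every type $\pi$ in $w'$, and with $\ell(f(\pi_n))\in\Delta_B(\ell(\pi_n),x,e)$. The new board is $\bigl(f(w'),\ z\,f(\pi_n)\bigr)$.

Luck may only produce valid boards, and loses if unable to move.

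A pair $(s,\tau)\in Q_A\times\mathcal T$ is *live* if, for each $i$, Luck can force the current locations into $R_i$ from the board $((s,\tau),\tau)$ after playing the following *opening*:

1. an $A$-move with $z'=z$, but with $x=\ell(\tau)$;
2. a $B$-move in which $w'$ is the last letter of $w$.

The starting board need not be valid.

**The fixpoint.** Let $\Psi(X)$ be the set of positions $(s,G)\in X$ such that:

- **(a)** no vertex $y$ of $G$ has $(s,\ell(y))\in\mathit{Bad}$;
- **(b)** for every input $e$, and every $x$ that is $\bot$ or a successor of the root, there are $s'\in\Delta_A(s,\ell(x),e)$ and a type $\tau'$ with $(s',\tau')\in X$ and $\mathrm{tp}(G/x)\leadsto_{s'}\tau'$;
- **(c)** for every successor $y$ of the root there is a live pair $(s,\tau)$ with $G/y\sqsubseteq\tau$.

**Lemma 3.5.** *$\Psi(X)$ is a region. Its generators can be computed from those of $X$ and the set of live pairs.*

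*Proof.* For each $s$, the conditions say that $\mathrm{tp}(G)\in\mathcal U$ and that $\mathrm{tp}(G/y)\in\mathcal V$ for every successor $y$ of the root, where $\mathcal U$ and $\mathcal V$ are downward-closed sets of types.

For $\tau\in\mathcal U$, let $H_\tau$ have a new root labelled $\ell(\tau)$. Its successors are the types $\rho\in\mathcal V$ with $\tau\rhd\rho$, and the edges among them are given by $\rhd$. If $G$ satisfies the conditions, then $G\sqsubseteq H_{\mathrm{tp}(G)}$ by Lemma 3.4(1).

Conversely, for any type $\tau'$, the pairs $(\rho,y)$ with $\rho\sqsubseteq\tau'/y$ form a simulation. Hence $H_\tau\sqsubseteq\tau$ and $H_\tau/\rho\sqsubseteq\rho$, so every total $G\sqsubseteq H_\tau$ satisfies the conditions. The nonzero total parts of the graphs $H_\tau$ are the required generators. ∎

Let $X_0$ be the region of all positions and let $X_{n+1}=\Psi(X_n)$. By Lemma 3.2 there is a first $n$ with $X_{n+1}=X_n$. We put $W=X_n$, with the types of $X_n$.

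**Theorem 3.6 (Fixpoint characterization).** *For a link system and an objective (1), the following are equivalent:*

1. *there is a winning protocol;*
2. *$W$ contains a position $(s_{\rm in},G)$ with $\ell(G)=q_{\rm in}$;*
3. *there is a finite protocol that is winning for every loss rate.*

Clearly (3) implies (1). Proposition 3.11 shows that (2) implies (3), and Proposition 3.12 shows that (1) implies (2).

### 3.3 Correctness of $W$

Assume (2). We need graphs on which simulations can be replaced by maps. A *bush* is a finite graph in which any two distinct predecessors of a vertex are joined by an edge in at least one direction. A *cluster* is a class of the equivalence "$y=z$ or $y\to z\to y$". The clusters of a bush form a tree. The next lemma is proved in the Appendix.

**Lemma 3.7.** *Let $H$ be a finite total graph.*

1. *$H$ is equivalent to a total bush $\widehat H$ whose root has no loop.*
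2. *If $C$ is a bush and $C\sqsubseteq H$, there is a morphism $C\to H/z$ for some vertex $z$. If the root of $C$ has no loop, $z$ can be taken to be the root.*

Applying item 2 to $\partial_s\widehat H$ gives the following.

> (†) If a bush $C$ satisfies $C\sqsubseteq\partial_sH$, there is an $s$-morphism $C\to\widehat H/z$ for some $z$, and $z$ is the root if the root of $C$ has no loop.

A *state* is a position $(s,C)\in W$ in which $C$ is a bush. Let $x$ be $\bot$ or a successor of the root of $C$. A *transition for $(x,e)$* consists of a state $(s',C')$ with $s'\in\Delta_A(s,\ell(x),e)$ and an $s'$-morphism $C/x\to C'$. By (b), (†) and (2), there is always a transition in which $C'$ has the form $\widehat{\tau'}/z$ for a type $\tau'$. We call it *basic*.

**Plans.** For each live pair $(s,\tau)$ and each $i$, fix a winning strategy of Luck. Its plays form a finite tree, the *plan*, whose ancestor order we write $\le$. A node is an *$A$-event* or a *$B$-event* according to its last move, and the root $o$ is both. We write $s_a$ for the location of $A$ at an $A$-event $a$. We say that $a'$ *follows* $a$ if it is the next $A$-event on some branch.

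The letters of $w$ and $z$ correspond to the events that created them. For an $A$-event $a$, let $\mathrm{rec}(a)$ be the event of the first letter of $z$ at $a$. For a $B$-event $b$, let $\mathrm{rec}(b)$ be the event of the first letter of $w$ at $b$. Define
$$T_a=\{\,b\text{ a $B$-event}\mid \mathrm{rec}(a)\le b\text{ and }\mathrm{rec}(b)\le a\,\}.$$
This is a tree rooted at $\mathrm{rec}(a)$, labelled by the locations of $B$. It includes events from other branches of the plan, because the two processes need not agree on which branch is being played. If $a'$ follows $a$, then $T_{a'}$ consists of $T_a/\mathrm{rec}(a')$ and the events $b$ with $\mathrm{rec}(b)=a'$. The opening ensures that $T_o=\{o\}$.

**Lemma 3.8.** *There are total bushes $C_a\supseteq T_a$, rooted at $\mathrm{rec}(a)$, such that:*

- *$C_o=\widehat\tau$, and $(s_a,C_a)\in W$ for $a\ne o$;*
- *if $a'$ follows $a$, some $s_{a'}$-morphism $C_a/\mathrm{rec}(a')\to C_{a'}$ fixes all $B$-events of its domain.*

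*Proof.* We first decorate the nodes of each $T_a$ with types. A decorated tree *fits under* a type $\gamma$ if its root decoration is below $\gamma$ and each immediate subtree fits under some $\gamma'$ with $\gamma\rhd\gamma'$. Fitting is preserved by increasing $\gamma$ and by removing subtrees. By induction with Lemma 3.4(3):

> (E) If a tree fits under $\gamma$ and $\gamma\leadsto_{s'}\gamma'$, each decoration $\rho$ can be replaced by some $\rho'$ with $\rho\leadsto_{s'}\rho'$, so that the result fits under $\gamma'$.

For $\mathrm{rec}(b)\le a<b$, let $\pi(a,b)$ be the type in the letter of $a$ on the board at $b$. Let $\rho(a,b)\sqsubseteq\pi(a,b)$ come from a fixed witness of (V2) for that board. In $T_a$ we decorate every $b>a$ with $\rho(a,b)$.

An $A$-move does not alter the existing letters of $w$. So $\pi(a,b)\rhd\pi(a,b')$ for each child $b'$ of such a node $b$ in $T_a$. By induction from the leaves:

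> (F) For $b>a$ in $T_a$, the subtree $T_a/b$ fits under $\pi(a,b)$.

We define the other decorations while descending the plan. Consider a node whose last $A$-event is $a$ and whose word $z=\gamma_0\cdots\gamma_m$ corresponds to events $b_0,\dots,b_m$. We maintain this invariant: *cutting $T_a$ between each $b_j$ and $b_{j+1}$ leaves pieces that fit under $\gamma_0,\dots,\gamma_m$ respectively.*

At the root, decorate $o$ with $\tau$. A $B$-move cuts one more subtree off the last piece, and this subtree fits under the new letter by (F).

Consider an $A$-move to $a'$ with map $f$. The nodes $b>a'$ form whole subtrees hanging from $b_m$. Remove them, and use (E) to redecorate the pieces from $\mathrm{rec}(a')$ onwards so that they fit under the types $f(\gamma_j)$. Then add all nodes $b>a'$ of $T_{a'}$, decorated with $\rho(a',b)$. Each added child $b$ of $b_m$ satisfies $f(\gamma_m)\rhd\pi(a',b)$. So, by (F), the last piece still fits under $f(\gamma_m)$.

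For every node of $T_a/\mathrm{rec}(a')$, the old and new decorations are related by $\leadsto_{s_{a'}}$, either by (E) or by (V2). Moreover, for $a\neq o$, the invariant and (V1) show that $T_a$ fits under some $\tau_0$ with $(s_a,\tau_0)\in W$.

To obtain $C_a$, identify each node of $T_a$, with decoration $\rho$, with the root of a separate copy of $\widehat\rho$, and close the edges transitively. The result is a total bush. By induction on the tree, it is below every type under which $T_a$ fits. The required morphisms come from applying (†) to each copy. ∎

**The protocol.** We first let $A$ remember its whole past. After $t$ steps, $A$ holds a state $(s_t,C_t)$, reached by a transition with morphism $\varphi_t$. After $j$ steps, $B$ holds the graph $C_{\beta(j)}$ and a vertex $y_j$ of it, whose label is its location. For $t\ge\beta(j)$ put
$$v_t(j)=\varphi_t\circ\cdots\circ\varphi_{\beta(j)+1}(y_j).$$
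The initial state $(s_{\rm in},C_0)$ has $\ell(C_0)=q_{\rm in}$, and $y_0$ is its root. It exists by (2) and Lemma 3.7.

At its $j$-th step, with $t=\beta(j)$, process $B$ draws $y_j$ uniformly among the successors of $v_t(j-1)$ in $C_t$ whose label is allowed by $\Delta_B$.

At its $t$-th step, in state $(s,C)$, process $A$ sets $x=v_{t-1}(j)$ if it reads message $j$, and $x=\bot$ otherwise. It takes a transition for $(x,e)$ by the first of the rules below that yields one. The last rule declares some steps *silent*. The *epoch* $\mathrm{ep}(t)$ counts the non-silent steps among the first $t$. Message $j$ is *fresh* if $\mathrm{ep}(\beta(j))=\mathrm{ep}(t-1)$.

- **Continue.** Suppose the previous step led to an event $a$ of a plan. An event $a'$ following $a$ *matches* if its input is $e$, and either $x=\mathrm{rec}(a')\ne\mathrm{rec}(a)$, or $x=\bot$ and $\mathrm{rec}(a')=\mathrm{rec}(a)$. If some event matches, draw one uniformly and go to $(s_{a'},C_{a'})$.
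- **Launch.** Suppose a fresh message is read and $x$ has no loop. By (c), fix a live pair $(s,\tau)$ with $C/x\sqsubseteq\tau$. Draw $i$ uniformly. If the first move of the plan for $(s,\tau)$ and $i$ has a branch $a$ with input $e$, go to $(s_a,C_a)$ through $C/x\to\widehat\tau=C_o\to C_a$.
- **Probe.** Suppose a fresh message is read. Take a basic transition to $(s',C')$. Then, for each successor $y$ of the root, add to $C'$ a new copy of $\widehat{C'/y}$ below all vertices of the root cluster. The result is a total bush equivalent to $C'$.
- **Default.** Take $s'$ from a basic transition. If all vertices of $C/x$ answer $s'$, go to $(s',C/x)$ by the identity. This step is silent. Otherwise take a transition with this $s'$ whose target has the fewest vertices.

All the graphs used have bounded size. So we may take them from a finite family $\mathcal C$ closed under $C\mapsto C/y$.

Call $(t,j)$ *compatible* if both steps have occurred, $\alpha(t)\le j$ and $\beta(j)\le t$.

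**Lemma 3.9.** *The protocol is well defined. For compatible $(t,j)$, the vertex $v_t(j)$ exists. It is the root of $C_t$ if $j=\alpha(t)$, and a successor of $v_t(j-1)$ otherwise.*

*Proof.* We use induction on the run.

If step $t$ of $A$ reads message $j$, then $(t-1,j)$ is compatible and $j>\alpha(t-1)$. So $x$ is a successor of the root. Whether or not a message is read, the vertices $v_{t-1}(j')$ with $j'\ge\alpha(t)$ form a path from the root of $C_{t-1}/x$, and $\varphi_t$ preserves this path.

At step $j$ of $B$, with $t=\beta(j)$, the pair $(t,j-1)$ is compatible. If $B$ reads message $t$, then $v_t(j-1)$ is in the image of $\varphi_t$ and answers $s_t$. Otherwise it answers $\bot$ by totality. So $y_j$ exists. The domains of the later morphisms are closed under successors, so they carry the edge $v_t(j-1)\to y_j$ forward. ∎

**Lemma 3.10 (Bounded lag).** *There is a computable constant $\Lambda$ such that $\mathrm{ep}(t)-\mathrm{ep}(\beta(j))\le\Lambda$ for all compatible $(t,j)$.*

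*Proof.* Let $N(C)$ count the graphs $D\in\mathcal C$ with $D\sqsubseteq C/y$ for some successor $y$ of the root. The *rank* of $C$ is the pair $(N(C),-|C|)$, ordered lexicographically. It takes finitely many values, and it does not change when the root moves within its cluster.

We claim that a non-silent Default step $\varphi:D\to C'$, where $D=C/x$, strictly increases the rank. We have $N(D)\le N(C')$. If equality holds, then $C'\sqsubseteq D$, and Lemma 3.7 gives a map $\psi:C'\to D$ that preserves edges and labels. Let $\iota$ be an idempotent power of $\psi\varphi$.

Each vertex of $\iota(D)$ answers $\bot$ and $s'$ in $D$. Applying $\iota$ shows that it does so within $\iota(D)$. Also $\iota(D)\sqsubseteq D\sqsubseteq C'$, so $\iota:D\to\iota(D)$ is a transition. Since the step is not silent, $\iota(D)\ne D$. By minimality $|C'|\le|\iota(D)|<|D|$, which proves the claim.

Now fix $t_1$ and put $t_0=\beta(\alpha(t_1))$. It suffices to bound the number of non-silent steps in $(t_0,t_1]$.

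Every message $j$ read in this interval has $\beta(j)\le t_0$. So no message is fresh after the first non-silent step, and there is at most one Launch or Probe. Hence there are at most $2h$ Continue steps, where $h$ bounds the depth of the plans.

For $t_0\le t\le t_1$, the vertex $u_t=v_{t_0}(\alpha(t))$ exists by Lemma 3.9, and as $t$ grows it stays put or moves along edges of $C_{t_0}$. So it changes cluster at most $|C_{t_0}|$ times. If $u_{t-1}$ and $u_t$ share a cluster, so do their images in $C_{t-1}$. In that case passing from $C_{t-1}$ to $C_{t-1}/x$ preserves the rank.

Thus all but boundedly many steps of the interval are Default steps whose change of root preserves the rank. In a consecutive block of these, silent steps keep the rank and the others increase it. The bound follows. ∎

**Proposition 3.11 (Correctness of $W$).** *The protocol has a finite implementation, and it is winning for every $\lambda$.*

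*Proof.* Let $A$ keep its state, its current plan event if any, its epoch modulo $\Lambda+1$, and the morphisms of its last $\Lambda$ non-silent steps. Let $B$ keep $C_{\beta(j)}$, $y_j$ and $\mathrm{ep}(\beta(j))$ modulo $\Lambda+1$.

The processes evaluate $v_t(j)$ and test freshness only for compatible pairs. By Lemma 3.10 the residues determine the difference of epochs, and silent morphisms are identities. So this finite information suffices. In situations that never occur, we complete $\delta_p$ by arbitrary legal moves.

The latest steps of the two processes are always compatible. So the location of $B$ labels a vertex of the current graph of $A$, and (a) excludes $\mathit{Bad}$.

By Lemma 2.2, it remains to show that chance forces $R_i$ from a reachable configuration with empty channels. Let $A$ time out, and then let $B$ and $A$ alternately read each other's latest message. Every message that $A$ now reads is fresh, and after each such step the vertex of $B$ is the root of the new graph. Whenever $x$ has no loop, chance selects the first menu of the corresponding plan for $R_i$, and selects $i$ if Launch is tried.

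A plan in progress ends after at most $h$ steps of $A$. The next step is a Launch for $R_i$ or a Probe. After a Probe, for every input, $B$ can move to the loop-free root of one of the added copies. The following step is then a Launch for $R_i$.

From there chance follows Luck's strategy. The channels hold the messages for all letters of $w$ and $z$ but the first, and choosing a proper suffix amounts to losing a prefix and reading. The morphisms fix the $B$-events, and each $B$-event $b$ belongs to $C_{\mathrm{rec}(b)}$. So each event prescribed by the plan is among those that its process may draw. Hence $R_i$ is reached. ∎

### 3.4 Completeness of $W$

Fix a winning protocol, possibly infinite. Let $U$ have the vertices $(m,w)\in M_B\times M_A^*$, labelled by $\mathrm{loc}(m)$. Its edges are the transitive closure of the following steps, where $e$ ranges over $E$:

- $(m,w)\to(m',w)$, for $m'$ in the support of $\delta_B(m,\bot,e)$;
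- $(m,w_1aw_2)\to(m',w_2)$, for $m'$ in the support of $\delta_B(m,a,e)$.

Every $U/y$ is total. Write $(m,w)a$ for $(m,wa)$. The map $v\mapsto va$ is a $\mathrm{loc}(a)$-morphism $U/y\to U/ya$.

Call the pair $(a,(m,w))$ *reachable* if the configuration $(a,m,w,\epsilon)$ is. If $(a,y)$ is reachable, the semantics gives two properties.

- **(R1)** If $y\to(m,w)$, the configuration $(a,m,w,m)$ is reachable.
- **(R2)** Let $v=y$ and $x=\bot$, or let $y\to v=(m,w)$ and $x=m$. Then $(a',va')$ is reachable for every $e$ and every $a'$ in the support of $\delta_A(a,x,e)$.

**Proposition 3.12 (Completeness of $W$).** *For every reachable pair $(a,y)$, the position $(\mathrm{loc}(a),U/y)$ is in $W$. In particular, (2) of Theorem 3.6 holds.*

*Proof.* We assume that a region $X$ contains all these positions and show that $\Psi(X)$ does. Condition (a) follows from (R1). Condition (b) follows from (R2) and Lemma 3.4(2).

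For (c), let $y\to v=(m,w_0)$. We show that $(\mathrm{loc}(a),\mathrm{tp}(U/v))$ is live. Fix $i$ and start from the reachable configuration $(a,m,w_0,m)$. Let $A$ read $m$, let $w_0$ be lost, and let $B$ read the new message. From there chance forces $R_i$ by Lemma 2.2. Luck will copy this strategy, whose first two steps are the opening.

Number the steps from the starting configuration. The memories are $a_0=a,a_1,\dots$ and $m_0=m,m_1,\dots$, and $\alpha(0)=\alpha(1)=\beta(0)=0$. For $t\ge\beta(j)$ define
$$u(t,0)=(m,w_0a_1\cdots a_t),\qquad u(t,j)=(m_j,a_{\beta(j)+1}\cdots a_t)\quad(j\ge1),$$
and let $\theta(t,j)=\mathrm{tp}(U/u(t,j))$. By Lemma 3.4, wherever the terms are defined,
$$\theta(t,j)\rhd\theta(t,j+1),\qquad\theta(t,j)\leadsto_{\mathrm{loc}(a_{t+1})}\theta(t+1,j). \tag{3}$$
By (R2) and induction, $(a_t,u(t,\alpha(t)))$ is reachable for $t\ge1$. Hence
$$\bigl(\mathrm{loc}(a_t),\theta(t,\alpha(t))\bigr)\in X. \tag{4}$$

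After $t$ steps of $A$ and $j$ steps of $B$, index the letters of the board by the steps that created them. Luck maintains
$$\gamma_k\sqsubseteq\theta(t,k)\ \text{ for }\alpha(t)\le k\le j,\qquad \theta(k,j)\sqsubseteq\pi_k\ \text{ for }\beta(j)\le k\le t. \tag{5}$$
This holds initially. For $t\geq1$, (3) and (4) show that any board satisfying (5) is valid. The suffixes and locations are dictated by the run, so only the maps $f$ remain to be chosen. In both cases we use *last occurrences*.

For an $A$-move, put $f(\gamma)=\theta(t+1,k^*)$, where $k^*$ is the last index with $\gamma_{k^*}=\gamma$. This is legal, since $\gamma\sqsubseteq\theta(t,k^*)\leadsto_{\mathrm{loc}(a_{t+1})}f(\gamma)$. If $\gamma_k=\gamma$, then $u(t+1,k^*)$ equals $u(t+1,k)$ or is a successor of it with the same label. So $f(\gamma_k)\sqsubseteq\theta(t+1,k)$ by (2).

For a $B$-move, put $f(\pi)=\theta(k^*,j+1)$, where $k^*$ is the last index with $\pi_{k^*}=\pi$. This is legal, since $\pi\sqsupseteq\theta(k^*,j)\rhd f(\pi)$. If $\pi_k=\pi$, then $k\le k^*$. So $\theta(k,j+1)\sqsubseteq f(\pi_k)$ by (3).

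The appended type is $\theta(t+1,j)$ in the first case and $\theta(t,j+1)$ in the second. Thus (5) is preserved. The current locations are those of the run, so Luck reaches $R_i$. ∎

## 4 Computing winning protocols

### 4.1 Solving the board game

We use backward search, as in [4]. The order refines the subword order by a finite congruence, a device studied for instance in [22].

**Lemma 4.1.** *The live pairs of a region are computable.*

*Proof.* For fixed $s_n$, (V1) is a regular condition on $z$, and (V2) is a regular condition on $w$. So on each of the two alphabets there is a congruence $\approx$ of finite index such that congruent words have the same first letter, last letter and set of letters, and are interchangeable in (V1) and (V2).

Put $u\equiv v$ if $f(u)\approx f(v)$ for all $f:\mathcal T\to\mathcal T$. This is again a congruence of finite index, and every $f$ preserves it.

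List the $\equiv$-classes of the proper nonempty suffixes of a word, from longest to shortest. Write $u\preceq v$ if $u\equiv v$ and the list of $u$ is a subsequence of the list of $v$. By Higman's lemma this is a WQO, and so is the product order on boards. It has three further properties.

- It is preserved by applying a map $f$ to both words.
- It is preserved by appending the same letter to both words.
- If $u\preceq v$, every proper nonempty suffix $u'$ of $u$ satisfies $u'\preceq v'$ for some proper suffix $v'$ of $v$.

Hence Luck can copy any move from a board on any larger board, with the same $x$ and the same responses, and the resulting boards are again ordered.

Let $Y_n$ be the set of valid boards from which Luck forces $R_i$ within $n$ moves. These sets increase and are upward-closed, so they stabilize. Their limit is Luck's winning set.

Each $Y_n$ is effectively a finite union of products of two regular languages. Indeed, $Y_{n+1}$ is obtained from $Y_n$ and fixed regular conditions by Boolean operations, right quotients by a letter, inverse images under the finitely many maps $f$, and left concatenation with the nonempty words. So we can detect $Y_{n+1}=Y_n$. Finally, the two moves of the opening are checked exhaustively. ∎

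**Theorem 4.2 (Decidability of synthesis).** *Given a link system and an objective (1), it is decidable whether a winning protocol exists. The answer does not depend on $\lambda\in(0,1)$. If it is positive, a finite randomized winning protocol can be computed.*

*Proof.* Lemmas 3.3, 4.1 and 3.5 compute each $X_{n+1}$ from $X_n$. Inclusion of regions is decidable, so $W$ is computable and Theorem 3.6 applies. The plans are extracted from the sets $Y_n$, and the rest of Section 3.3 involves only finite searches. ∎

**On complexity.** The problem is $\mathbf F_{\omega^\omega}$-hard, because control-state reachability in one-channel lossy systems is [12]. Let $B$ echo what it reads, and send a blank when it reads nothing. Let $A$ fire the rule named by its input if its control state and the message just read allow this, and send a blank unless that rule sends a letter. The round trip is then a lossy FIFO channel, and we take the target state as $\mathit{Bad}$. We claim no matching upper bound.

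### 4.2 Other objectives, and the need for headers

**Corollary 4.3.** *Suppose that all menus are singletons, and let $\mathcal F$ be a family of subsets of $Q_A\times Q_B$. It is decidable whether some finite protocol ensures almost surely that the set of pairs visited infinitely often is in $\mathcal F$.*

*Proof.* Extend the locations of $A$ so that it may declare, once and for all, a set $F\in\mathcal F$. Let $\mathit{Bad}$ say that $F$ is declared and the current pair is outside $F$. For each pair $c$, let $R_c$ say that some $F$ is declared, and that either $c\notin F$ or $c$ is the current pair. If this game has a winning protocol, it has a finite one, and that protocol meets the requirement.

Conversely, take a finite protocol that meets the requirement. Its Markov chain has a finite attractor. So a run almost surely enters a bottom strongly connected component and visits all its configurations infinitely often [2]. The set of pairs of each reachable bottom component is therefore in $\mathcal F$.

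Add sequence numbers and acknowledgements. Suppose $A$, with memory $a$, reads a message $m$ that $B$ sent when it had read the latest message of $A$. Then $(a,m,\epsilon,m)$ is reachable, and the actual configuration is reachable from it. If $(a,m,\epsilon,m)$ lies in a bottom component, let $A$ declare the set of pairs of that component. Such exchanges almost surely occur infinitely often, so this protocol wins the new game. ∎

Now suppose that the system specifies a *payload* for each location, and that each $\Delta_p$ depends on a received location only through its payload. A protocol is *header-free* if the same holds for each $\delta_p$.

**Proposition 4.4.** *It is undecidable whether a winning header-free protocol exists, even with singleton menus and $r=1$.*

*Proof.* It is undecidable whether a machine $N$ with one perfect FIFO channel can reach its final state with the channel empty [11]. We reduce from this problem.

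Process $B$ has no choices. It echoes the payloads it reads, and sends a blank when it reads nothing. On a special input it replaces a letter of $N$ by a blank and raises a flag that is not part of its payload. It lowers the flag on reading one of two markers $\#_1,\#_2$.

Process $A$ makes *attempts* to simulate $N$, choosing its rules. It may idle with a blank or restart, but on reading a letter it must fire a matching receive rule or restart. To restart, it sends $\#_1$ until it reads $\#_1$, and then sends $\#_2$ until it reads $\#_2$. By the FIFO order, each attempt thus begins with the flag down and with no letter and no $\#_1$ in transit. From the final state, $A$ may enter a location *done*, and must then restart. The goal is *done*, and $\mathit{Bad}$ is *done* with the flag raised.

If $N$ has an accepting run, let $A$ follow it and restart on any deviation. It reaches *done* only when every letter has come back, so the flag is down. This finite protocol wins by Lemma 2.2.

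Conversely, a winning header-free protocol has a run to *done*. Suppose some letter sent in the last attempt was never read back. Change the run so that $B$ reads this letter, drops it, and its blank is lost. The observations of $A$ are unchanged and the flag stays raised, so $\mathit{Bad}$ is reachable. Hence every letter was read back, and the attempt is an accepting run of $N$. ∎

## 5 Concluding remarks

For two processes with free headers and random scheduling, almost-sure generalized Büchi games on lossy channels remain decidable when neither process sees the other or the channels. The solutions can be taken to be finite randomized protocols. The proof uses well-quasi-orders three times: to stop the outer fixpoint, to bound the number of types, and to solve the board game.

We have not treated almost-sure liveness for more than two processes, or under an adversarial fair scheduler. We also leave open the exact complexity, and whether the processes can do without random choices.

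## Appendix: Proof of Lemma 3.7

(1) The graph $\widehat H$ has a new root labelled $\ell(H)$. Its other vertices are the pairs $(K_1\cdots K_j,\,y)$, labelled $\ell(y)$, where $K_1\to\cdots\to K_j$ are distinct clusters of successors of the root of $H$, and $y\in K_j$. Put $(\kappa,y)\to(\kappa',y')$ if $\kappa$ is a prefix of $\kappa'$ and $y\to y'$.

Two non-root predecessors of a vertex have comparable first components, so they are joined by an edge. Thus $\widehat H$ is a bush. The projection to $H$ preserves edges, and every edge leaving the image of a vertex lifts to that vertex. So $\widehat H$ is total and equivalent to $H$.

(2) We use induction on $|C|$. Let $K$ be the root cluster of $C$. We first find an edge-preserving map $f:K\to H$ with $C/y\sqsubseteq H/f(y)$ for all $y\in K$.

If the root has no loop, it is the only element of $K$, and we send it to the root of $H$. Otherwise all edges within $K$ are present. Among the pairs $(y,z)\in K\times H$ with $C/y\sqsubseteq H/z$, choose one with $|H/z|$ minimal. Every $y'\in K$ is a successor of $y$, so $C/y'\sqsubseteq H/f(y')$ for some successor $f(y')$ of $z$. By minimality $z$ belongs to $H/f(y')$, and hence $f(y')\to z$. Therefore $f(y')\to f(y'')$ for all $y',y''\in K$.

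Let $z_0$ be the image of the root. Pick a vertex $y$ in each child cluster of $K$. Then $C/y\sqsubseteq H/z'$ for some successor $z'$ of $z_0$, and the induction hypothesis maps $C/y$ into $H/z'$. The graphs $C/y$ are disjoint, with no edges between them, and their images consist of successors of every vertex of $f(K)$. Together with $f$, these maps form a morphism $C\to H/z_0$. ∎
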